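# Forest Alignment: Counting the Leaves That Entropic Projection Needs Under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a polylogarithmic factor, how many leaves a forest needs when its leaves are the matching features of Entropic Projection Alignment (EPA). Fix the number $d\ge2$ of features, the depth $D$ of the classifiers being evaluated, and the number $T$ of axis-aligned trees in the forest. Let the required population discrepancy $\varepsilon$ tend to zero. We show that ① for every target distribution, $O(\varepsilon^{-\beta})$ leaves suffice whenever their masses can be matched, using trees built from target quantiles alone; ② for some shifts with density ratio arbitrarily close to one, EPA needs $\varepsilon^{-\beta}/\mathrm{polylog}(1/\varepsilon)$ leaves, even if the forest is designed with full knowledge of both distributions; and ③ the exponent $\beta$ is the value of a covering problem on a simplex. It equals $d$ for one tree and about $3d/4$ for two. It is $(1+o(1))\,d/\ln T$ when $T\to\infty$, $\ln T=o(d)$ and $2D\ge \ln T+2$. In the worst case, therefore, training the forest as a domain classifier cannot improve the exponent.

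## 1 Introduction

A model trained on a *source* distribution $P$ is often deployed on a *target* distribution $Q$ whose labels are unavailable. EPA (Amoukou et al., 2026) estimates the target error by reweighting $P$ until the mean of a feature map $\Phi$ agrees with its target value. The accuracy of the estimate depends on how well $\Phi$ captures disagreements between hypotheses.

For decision trees, Amoukou et al. obtain zero discrepancy by matching every possible leaf region. This is impractical, so their implementation matches one-dimensional histograms. Their appendix proposes two ways to recover the missing interactions. One is to add *feature crosses*, which are joint histograms of several features. The other is *tree-based binning*, which matches the leaves of a tree trained to separate source from target. They expect the latter to approximate the disagreement space much better, and they leave both proposals unanalysed.

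Both proposals match the cells of a few partitions into boxes. We treat all such maps together: ① we construct $T$ partitions that work for a given target and all sources; ② we prove that no $T$ partitions do substantially better in the worst case, however they are trained; and ③ we evaluate the resulting exponent.

The reason for ② is that EPA can pass all box tests only by recovering the log density ratio, when that ratio has small enough variation. A log ratio that oscillates on boxes of many aspect ratios then forces the $T$ leaves at a typical point to resolve all of those aspect ratios.

**Related Works.** The closest work is that of Cormode et al. (2021) on data-independent binnings, in which every box is sandwiched between unions of disjoint bins up to volume $\varepsilon$. They show that a single partition needs order $\varepsilon^{-d}$ bins. Their *varywidth* scheme overlays $d$ grids and needs order $\varepsilon^{-(d+1)/2}$. With $d$ grids, our construction lowers this exponent to $(1+o(1))\,d/\ln d$ as $d\to\infty$. Our lower bound also allows signed combinations of bins, and bins that depend on the shift.

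The construction uses nested slicing (Bentley, 1980), restricted to a few levels as in Bentley and Maurer (1980). Overlaying anisotropic grids goes back to Smolyak (1963). Comparing boxes of equal volume and different aspect ratios is a standard device in range-searching lower bounds (Chazelle, 1990). We also use the box-finding argument of Erdős (1964) and random covering in the manner of Rogers (1957).

Weak regularity arguments (Frieze and Kannan, 1999; Gopalan et al., 2022) give shift-dependent partitions whose size is independent of $d$ but exponential in a power of $1/\varepsilon$. They address the regime opposite to ours. Tan et al. (2022) show that a single tree fits additive regression functions inefficiently, and Example 2.3 is an analogue for reweighting. To our knowledge, the optimal exponent for a given number $T\ge2$ of trees was not previously known.

## 2 Forest Maps

**Notations.** All distributions are feature distributions on $\mathbb R^d$, with $d\ge2$. Let $\mathcal H$ be the class of $\{0,1\}$-valued trees of depth at most $D\ge1$, with splits $x_i\le t$. Put $r=\min(d,2D)$. The discrepancy for the 0–1 loss is
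$$\operatorname{disc}(P',Q)=\sup_{f,h\in\mathcal H}\big|P'(f\ne h)-Q(f\ne h)\big|.$$
A *box* is a product of intervals. For nonnegative vectors, $|s|=\sum_i s_i$, and $s\le w$ is meant coordinatewise.

EPA returns the minimiser $P^\star$ of $\mathrm{KL}(\cdot\,\|\,P)$ subject to $\mathbb E_{P^\star}\Phi=\mathbb E_Q\Phi$. If $P$ and $Q$ are mutually absolutely continuous and $\Phi$ takes finitely many values, then
$$dP^\star/dP=e^{\phi},\qquad \phi\text{ an affine function of }\Phi \tag{1}$$
(Csiszár, 1975).

**Definition 2.1 (Forest map).** A map $\Phi$ with finitely many components is a *$(T,L)$-forest map* if there are $T$ partitions of $\mathbb R^d$, each into at most $L$ boxes, with the following property. Every component of $\Phi$ is a linear combination of indicators of these boxes and of step functions of single coordinates. We call the boxes *leaves*.

This covers $T$ feature crosses, the leaves of $T$ domain-classifier trees, and the additive score of such a forest. Marginal histograms of any resolution come free of charge. The prediction of a fixed $f\in\mathcal H$ can be included by multiplying $L$ by $2^D$.

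An *$r$-orthant* is a set $\{x: x_i\le t_i\text{ for all } i\in S\}$ with $|S|\le r$. Write $\Delta(P',Q)=\sup_O|P'(O)-Q(O)|$, where $O$ ranges over $r$-orthants.

**Lemma 2.2 (Reduction to orthants).** $\ \tfrac23\Delta\le\operatorname{disc}\le4\cdot9^D\Delta$.

See proof in Appendix A. The next example shows that a trained tree can be far worse than the histograms it is meant to improve on.

**Example 2.3 (One tree and an additive shift).** Let $\varepsilon\le1/(32d^2)$, $n=2\lfloor1/(32d^2\varepsilon)\rfloor$, $\theta=1/(2d)$ and $\rho(u)=(-1)^{\lfloor nu\rfloor}$. Let $Q$ be uniform on $[0,1]^d$, and let $P$ have density $\prod_i(1-\theta\rho(x_i))\in[\frac12,2]$. Matching $n$ equal bins per feature gives $P^\star=Q$.

Suppose instead that EPA matches only the leaves $C$ of one tree, so that $P^\star=\sum_CQ(C)P(\cdot\mid C)$. Suppose also that the discrepancy is at most $\varepsilon$. Writing $\mu=\mathbb E_Q[\rho(x_i)\mid C]$, we have
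$$\mu-\mathbb E_P[\rho(x_i)\mid C]=\frac{\theta(1-\mu^2)}{1-\theta\mu}\ge0 .$$
If the $i$-th side of $C\cap[0,1]^d$ has length at least $2/n$, then $|\mu|\le\frac12$ and this difference is at least $\theta/2$. Its average over leaves is at most $2n\varepsilon$, because $\rho$ has $n-1$ jumps of size $2$.

Leaves with some side of length at least $2/n$ therefore have total mass at most $8d^2n\varepsilon\le\frac12$. Every other leaf has volume below $(2/n)^d$. Hence the tree has at least $\frac12\lfloor1/(32d^2\varepsilon)\rfloor^{d}$ leaves.

## 3 Counting Leaves

Several overlapping partitions can do better than one, since each can be fine in different directions. This leads to our main question:

*With $T$ trees, how many leaves are needed to bring the discrepancy below $\varepsilon$?*

A box with sides $\varepsilon^{s_1},\dots,\varepsilon^{s_d}$ has volume $\varepsilon$ when $|s|=1$. A grid with mesh $\varepsilon^{w_1},\dots,\varepsilon^{w_d}$ has $\varepsilon^{-|w|}$ cells, and it resolves that box when $s\le w$. This motivates the following definition.

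**Definition 3.1 (Covering exponent).** Let $\Sigma$ be the set of *shapes* $s\in\mathbb R^d_{\ge0}$ with $|s|=1$ and at most $r$ nonzero entries. Vectors $w^1,\dots,w^T\in\mathbb R_{\ge0}^d$ form a *cover* if every $s\in\Sigma$ satisfies $s\le w^j$ for some $j$. Define
$$\beta=\beta(T,d,r)=\min_{\text{covers}}\ \max_j|w^j| .$$

The minimum is attained by compactness, and $1\le\beta\le d$.

### 3.1 Untrained Forests

**Theorem 3.2 (Upper bound).** *There is a constant $C=C(d,D,T)$ with the following property. For every distribution $Q$ on $\mathbb R^d$ and every $\varepsilon\in(0,1)$, there are $T$ axis-aligned trees, each with at most $C\varepsilon^{-\beta}$ leaves, such that every $P'$ that agrees with $Q$ on all leaf masses satisfies*
$$\operatorname{disc}(P',Q)\le\varepsilon .$$
*The trees do not depend on the source. In particular, the bound holds for EPA from every source for which the constraints are feasible.*

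See proof in Appendix B. The target may have dependent features and atoms, so the theorem also applies to an empirical target.

**Remark 3.3.** For the uniform target, the trees are dyadic grids up to null sets. Take $r=d$, and track both ends of each interval in Appendix B. The same recursion then sandwiches every box between unions of disjoint grid cells, with an error larger by at most $2^d$. This gives the binnings mentioned in the introduction.

### 3.2 Trained Forests

**Theorem 3.4 (Lower bound).** *Fix $d,D,T$ and $\gamma\in(0,1]$, and let $Q$ be uniform on $[0,1]^d$. There are $C,\varepsilon_0>0$, depending only on $d,D,T,\gamma$, such that for every $\varepsilon<\varepsilon_0$ some source $P$ with*
$$e^{-\gamma}\le dP/dQ\le e^{\gamma}$$
*has the following property. If EPA with a $(T,L)$-forest map achieves $\operatorname{disc}(P^\star,Q)\le\varepsilon$, then*
$$L\ \ge\ \frac{\varepsilon^{-\beta}}{\log^{C}(1/\varepsilon)} .$$

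See proof in Appendix C. The source is chosen before the forest. The bound therefore holds for every training procedure, including one that knows $P$ and $Q$ exactly.

**Remark 3.5.** The obstruction is an actual estimation error. If $L$ is below the bound, some pair $f,h\in\mathcal H$, which may depend on the forest, has $|P^\star(f\ne h)-Q(f\ne h)|>\varepsilon$. Label both domains by $h$. This is a noiseless covariate shift in which the joint error term $\lambda_{P^\star,Q}$ of Amoukou et al. is zero. Yet EPA misestimates the risk of $f$ by more than $\varepsilon$.

**Remark 3.6.** The restriction to boxes is necessary. For a bounded density ratio, matching $O(1/\varepsilon)$ level sets of $dQ/dP$ brings $P^\star$ within $\varepsilon$ of $Q$ in total variation. Theorem 3.4 measures the cost of working with trees in place of those level sets.

## 4 Evaluating the Exponent

**Proposition 4.1 (Values of $\beta$).** *Let $2\le r\le d$.*

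1. *One tree:* $\beta(1,d,r)=d$.
2. *Two trees:* $\beta(2,d,r)=d-\lfloor d^2/4\rfloor/d$.
3. *Deep hypotheses:*
$$1+T^{-1/(d-1)}\le\beta(T,d,d)\le1+\frac{d-1}{\lfloor T^{1/(d-1)}\rfloor}.$$
*In particular, $\beta(T,2,2)=1+1/T$.*
4. *Shallow hypotheses:* $\max\{1,\,dT^{-1/r}/r\}\le\beta(T,d,r)\le2r\,(1+dT^{-1/r})$.
5. *Many features: if $T\to\infty$, $\ln T=o(d)$ and $r\ge\ln T+2$, then*
$$\beta(T,d,r)=(1+o(1))\,\frac{d}{\ln T}.$$

See proof in Appendix D. These statements concern the exponent alone. When they are combined with Section 3, $\varepsilon$ tends to zero first.

**Takeaway.** In the worst case, one domain-classifier tree has the exponent of a full grid, even for decision stumps and with all marginal histograms added. For shallow hypotheses, the exponent falls like $T^{-1/r}$ until it reaches a constant. For deep hypotheses in the regime of part 5, halving it requires squaring the number of trees.

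## 5 Conclusion

With a fixed number of trees, the worst-case cost of feature crosses and tree-based binning in EPA is governed by a single covering exponent. Trees built from target quantiles attain it, and fitting the trees to the shift saves at most a polylogarithmic factor.

We have not determined whether that saving can occur. Our constants are large, and the bounds are asymptotic in $\varepsilon$ for fixed $d,D,T$. They do not cover oblique splits or forests in which $T$ grows with $1/\varepsilon$. They also leave room for training to help on particular shifts.

# Supplementary Materials

## A Proof of Lemma 2.2

Write an $r$-orthant as $O=O_1\cap O_2$, where each $O_l$ constrains at most $D$ coordinates. The functions $0$, $\mathbf 1_{O_1}$ and $\mathbf 1_{O_2}$ belong to $\mathcal H$, and
$$2\cdot\mathbf 1_O=\mathbf 1_{O_1}+\mathbf 1_{O_2}-\mathbf 1\{\mathbf 1_{O_1}\ne\mathbf 1_{O_2}\}.$$
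Each term on the right is a disagreement function, so $2\Delta\le3\operatorname{disc}$.

Conversely, a tree with root split $A$ has the form $\mathbf 1_Af_1+f_2-\mathbf 1_Af_2$. By induction, every $f\in\mathcal H$ is a linear combination of indicators of $D$-orthants, with absolute coefficients summing to at most $3^D$. Hence $\mathbf 1\{f\ne h\}=f+h-2fh$ is a combination of $r$-orthant indicators with absolute coefficients summing to at most $4\cdot9^D$. ∎

## B Proof of Theorem 3.2

Take an optimal cover $w^1,\dots,w^T$ and an integer $m\ge1$. Put $u^j=\lceil mw^j\rceil$, rounded coordinatewise, so that $|u^j|\le\beta m+d$.

Call a vector $b$ *covered* if $b\le u^j$ for some $j$. Every $s\ge0$ with $|s|\le m$ and at most $r$ nonzero entries is covered. Let $\Lambda_i=\{0,u_i^1,\dots,u_i^T\}$ and $\Lambda=\prod_i\Lambda_i$.

**Step 1: nested quantile partitions.** To *slice* a box $C$ along coordinate $i$ at level $a$, cut it at the lower $l2^{-a}$-quantiles of $x_i$ under $Q(\cdot\mid C)$, for $0<l<2^a$. Make no cuts if $Q(C)=0$.

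This produces open slices between cut points and degenerate slices at cut points. Each open slice has mass at most $2^{-a}Q(C)$. The cut points of one level are among those of every higher level.

For $b\in\Lambda$, define a partition $\mathcal N_b$ as follows. Slice $\mathbb R^d$ along coordinate 1 at level $b_1$, then slice each resulting cell along coordinate 2 at level $b_2$, and so on.

**Step 2: the trees.** Tree $j$ is the common refinement of all $\mathcal N_b$ with $b\in\Lambda$ and $b\le u^j$. It can be built one coordinate at a time.

After coordinates $1,\dots,i-1$ have been processed, a node lies in a single cell of each partition $\mathcal N_{(b_1,\dots,b_{i-1},0,\dots,0)}$ with $b_l\le u^j_l$. There are at most $(T+1)^{i-1}$ such partitions. Cut the node along coordinate $i$ at the level-$u_i^j$ cut points of all these cells.

The node is divided into at most $2(T+1)^{i-1}2^{u^j_i}$ parts. So tree $j$ has at most
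$$4^d(T+1)^{d^2}2^{\beta m} \tag{2}$$
leaves. For every covered $b\in\Lambda$, each cell of $\mathcal N_b$ is a union of leaves of one tree. It therefore has the same mass under $P'$ and $Q$.

**Step 3: decomposing an orthant.** Fix an orthant $O$ with constraints $x_i\le t_i$ on coordinates $i_1<\dots<i_p$, where $p\le r$. We process the constraints in order.

A *group* at stage $q$ is a family of cells of some $\mathcal N_b$, together with a vector $a$, such that:

- $b\in\Lambda$ is covered, and $a$ and $b$ vanish outside $\{i_1,\dots,i_q\}$;
- for each $i\in\{i_1,\dots,i_q\}$, $a_i$ is the predecessor of $b_i$ in $\Lambda_i$;
- the cells satisfy the first $q$ constraints and have total $Q$-mass at most $2^{-|a|}$.

At stage 0 there is one group, $\{\mathbb R^d\}$, with $a=b=0$.

Consider a group at stage $q<p$, and put $i=i_{q+1}$. Let $0=c_0<\dots<c_\nu$ be the levels $c\in\Lambda_i$ for which $b+ce_i$ is covered. They form an initial segment of $\Lambda_i$.

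For each cell $C$ of the group, let $B_l(C)$ be its open level-$c_l$ slice that contains the value $x_i=t_i$. Take $B_l(C)=\emptyset$ if $t_i$ is a cut point at that level. Then
$$C=B_0(C)\supseteq B_1(C)\supseteq\dots\supseteq B_\nu(C).$$

For $1\le l\le\nu$, the part of $B_{l-1}(C)\setminus B_l(C)$ on which $x_i\le t_i$ is a union of level-$c_l$ slices. Collect these slices over all $C$. They form a group at stage $q+1$, with vectors $a+c_{l-1}e_i$ and $b+c_le_i$.

Set aside the remaining slices $B_\nu(C)$. They are cells of $\mathcal N_{b+c_\nu e_i}$, whose index is covered. Their total mass is at most $2^{-|a|-c_\nu}$.

**Step 4: the cells set aside are small.** We claim that $|a|+c_\nu\ge m$. Otherwise, for small $\eta>0$, the vector
$$s=a+c_\nu e_i+\eta\,(e_{i_1}+\dots+e_{i_{q+1}})$$
has $|s|\le m$ and at most $r$ nonzero entries. Thus $s\le u^j$ for some $j$.

On $i_1,\dots,i_q$, the entries of $u^j$ are levels strictly above those of $a$, so $u^j\ge b$. Also $u^j_i>c_\nu$. Hence $b+u^j_ie_i$ is covered, which contradicts the maximality of $c_\nu$.

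**Step 5: conclusion.** Each group produces at most $T$ groups, so at most $rT^{r-1}$ groups are processed. Let $O^-$ be the union of the groups at stage $p$. Let $O^+$ be the union of $O^-$ and all cells set aside. Then
$$O^-\subseteq O\subseteq O^+,\qquad Q(O^+\setminus O^-)\le rT^{r-1}2^{-m}.$$

Both $O^-$ and $O^+$ are disjoint unions of cells on which $P'$ and $Q$ agree. Therefore $\Delta(P',Q)\le rT^{r-1}2^{-m}$. Choose the least $m$ with $4\cdot9^DrT^{r-1}2^{-m}\le\varepsilon$, and apply Lemma 2.2 and (2). ∎

## C Proof of Theorem 3.4

We work on $[0,1)^d$ and intersect all leaves with it. Implied constants depend only on $d,D,T,\gamma$.

**Step 1: parameters and the shift.** Set
$$N=\lceil\log_2(1/\varepsilon)\rceil,\qquad M=N^d,\qquad \alpha=\frac1{2Md^T},\qquad \kappa=\frac{\alpha^{2^r}}{4r},$$
$$G=\lceil\log_2(2M\kappa^{-r})\rceil,\qquad \delta=\frac{\gamma\kappa^r}{2^{r+2}M}.$$
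Let $m$ be the largest multiple of $G$ with $2^{m+r+4}\varepsilon\le\delta^2$. Both $G$ and $\log(1/\delta)$ are $O(\log N)$. Hence $m=N-O(\log N)$, and $m\ge2G$ for small $\varepsilon$.

Let $\mathcal S$ be the set of vectors $s\ge0$ whose entries are multiples of $G$, with $|s|=m$ and between $2$ and $r$ nonzero entries. Then $|\mathcal S|\le M$. With $\{\cdot\}$ denoting the fractional part, define
$$g_s(x)=\prod_{i:\,s_i>0}\{2^{s_i}x_i\},\qquad g=\frac{\gamma}{M}\sum_{s\in\mathcal S}g_s,\qquad \frac{dP}{dQ}\propto e^{-g}.$$
Since $0\le g\le\gamma$, the density ratio lies in $[e^{-\gamma},e^\gamma]$.

Fix a $(T,L)$-forest map with $\operatorname{disc}(P^\star,Q)\le\varepsilon$. By Lemma 2.2, $\Delta(P^\star,Q)\le2\varepsilon$.

**Step 2: EPA must recover $g$.** By (1), $dP^\star/dQ=e^{\psi}$ with $\psi=\phi-g$. Here $\phi$ is an affine function of $\Phi$ that absorbs the normalising constant. By Definition 2.1,
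$$\phi=\sum_{j=1}^T\phi_j+\sum_{i=1}^d\chi_i(x_i),$$
where $\phi_j$ is constant on each leaf of partition $j$.

Moment matching gives $\int(e^\psi-1)\phi\,dQ=0$. Therefore
$$\int(e^\psi-1)\psi\,dQ=\mathbb E_Qg-\mathbb E_{P^\star}g. \tag{3}$$

For an integer $a\ge1$ and almost every $u\in[0,1)$,
$$\{2^au\}=\sum_{l=1}^{2^a}\mathbf 1\{u\le l2^{-a}\}-2^a\int_0^1\mathbf 1\{u\le t\}\,dt .$$
Thus each $g_s$, and hence $g$, is almost everywhere a signed mixture of $r$-orthant indicators with total weight at most $2^{m+r}$. The right side of (3) is then at most $2^{m+r+1}\varepsilon\le\delta^2/8$.

The integrand in (3) is nonnegative, and it is at least $\delta^2/2$ wherever $|\psi|>\delta$. It follows that
$$Q(|\psi|>\delta)\le\tfrac14. \tag{4}$$

**Step 3: typical leaves.** For a point $x$ in leaves of positive volume, write the side lengths of its leaf in partition $j$ as $2^{-w^j_i(x)}$, $i\le d$. Put $b_0=\log_2(16dT)$. Let $E$ be the set of points $x$ such that $|\psi(x)|\le\delta$ and, for every $j$:

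- $|w^j(x)|\le\log_2(8TL)$;
- for every $i$, the distance from $x_i$ to both ends of the $i$-th side of its leaf is at least $2^{-b_0-w_i^j(x)}$.

For a given $j$, the first condition fails only on leaves of volume below $1/(8TL)$. These have total mass at most $1/(8T)$. The second condition fails on mass at most $2d\,2^{-b_0}=1/(8T)$. Together with (4), this gives $Q(E)\ge\frac12$.

We will show that
$$\log_2(8TL)+d(b_0+2G)\ \ge\ \beta m. \tag{5}$$
Since $m=N-O(\log N)$ and $G=O(\log N)$, this proves the theorem. Suppose that (5) fails.

**Step 4: a shape that all trees miss.** Let $x\in E$. The $T$ vectors $\big(w^j(x)+(b_0+2G)\mathbf 1\big)/m$ all have coordinate sum below $\beta$, so they do not form a cover. Hence there is $\sigma\in\Sigma$ such that every $j$ has an index $i_j$ with
$$m\sigma_{i_j}>w^j_{i_j}(x)+b_0+2G.$$

Round the entries of $m\sigma$ down to multiples of $G$, and add the remainder to a coordinate in the support of $\sigma$. If only one entry is now nonzero, move an amount $G$ to another coordinate. The result is some $s\in\mathcal S$ with $s_i>m\sigma_i-2G$ for all $i$. Therefore
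$$s_{i_j}>w^j_{i_j}(x)+b_0\qquad(j=1,\dots,T). \tag{6}$$

There are at most $Md^T$ choices of $(s,i_1,\dots,i_T)$. So a single choice satisfies (6) on a set $E'\subseteq E$ with $Q(E')\ge\alpha$. Fix this choice, and let $S$ be the support of $s$.

By (6), every $i_j$ lies in $S$. By (6) and the definition of $E$, we also have the following property.

> (∗) Moving a point of $E'$ by less than $2^{-s_{i_j}}$ in direction $i_j$ does not change its leaf in partition $j$.

**Step 5: a box with all corners in $E'$.** By Fubini's theorem, we can fix the coordinates outside $S$, and choose dyadic intervals $I_i$ of length $2^{-s_i}$ for $i\in S$, so that $E'$ has relative measure at least $\alpha$ in $\prod_{i\in S}I_i$.

Draw $y$ and $z$ independently and uniformly from this product. For $A\subseteq S$, let $x^A$ have entries $y_i$ on $A$, entries $z_i$ on $S\setminus A$, and the fixed entries elsewhere. Applying the Cauchy–Schwarz inequality once for each coordinate of $S$ gives
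$$\Pr\big(x^A\in E'\text{ for all }A\subseteq S\big)\ge\alpha^{2^{|S|}}\ge\alpha^{2^r}.$$

The probability that $2^{s_i}|y_i-z_i|<\kappa$ for some $i\in S$ is at most $2r\kappa=\alpha^{2^r}/2$. We may therefore fix $y,z$ such that every corner $x^A$ lies in $E'$ and $2^{s_i}|y_i-z_i|\ge\kappa$ for all $i\in S$.

**Step 6: a mixed difference.** Define $\square F=\sum_{A\subseteq S}(-1)^{|A|}F(x^A)$.

Pair the corners along direction $i_j$. By (∗), the two corners of each pair share a leaf of partition $j$, so $\square\phi_j=0$. Since $|S|\ge2$, we also have $\square\chi_i=0$. Thus $\square g=-\square\psi$. All corners lie in $E$, so
$$|\square g|\le2^r\delta=\frac{\gamma\kappa^r}{4M}. \tag{7}$$

We now bound $|\square g|$ from below. For a product function, $\square$ factors into one-dimensional differences on $S$ and values outside $S$. In particular,
$$|\square g_s|=\prod_{i\in S}2^{s_i}|y_i-z_i|\ge\kappa^r.$$

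Let $s'\in\mathcal S$ with $s'\ne s$. Because $|s'|=|s|$, some $i\in S$ has $s'_i\le s_i-G$. If $s'_i=0$, the $i$-th difference vanishes. Otherwise $I_i$ lies within one period of $\{2^{s'_i}u\}$, and the $i$-th difference is at most $2^{-G}$ in absolute value. All other factors lie in $[-1,1]$, so $|\square g_{s'}|\le2^{-G}$. Consequently,
$$|\square g|\ge\frac\gamma M\big(\kappa^r-M2^{-G}\big)\ge\frac{\gamma\kappa^r}{2M}.$$
This contradicts (7), and so (5) holds. ∎

## D Proof of Proposition 4.1

**Part 1.** A single covering vector must dominate every $e_i$, and the all-ones vector is a cover.

**Part 2.** Let $w^1,w^2$ be a cover. Split the coordinates into sets $A$ and $B$, with $w^1\ge1$ on $A$ and $w^2\ge1$ on $B$. Put $k=|A|$ and $l=|B|$. If either set is empty, one of the vectors has sum at least $d$.

Otherwise let $a=\min_Aw^2$ and $b=\min_Bw^1$. If $a+b<1$, some shape supported on the two minimising coordinates is not covered. Hence $a+b\ge1$, and
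$$\max_j|w^j|\ge\frac kd(k+lb)+\frac ld(l+ka)\ge d-\frac{kl}{d}.$$

For equality, let $w^1$ equal $1$ on $A$ and $l/d$ on $B$. Let $w^2$ equal $k/d$ on $A$ and $1$ on $B$. Every shape has mass at most $l/d$ on $B$ or at most $k/d$ on $A$, so these vectors form a cover. Maximising $kl$ gives the formula.

**Part 3.** For $|w|\ge1$, the set $\{s\in\mathbb R^d:\sum_is_i=1,\ s\le w\}$ is a reflected copy of the simplex $\Sigma$, scaled by $|w|-1$. Comparing volumes gives $T(\beta-1)^{d-1}\ge1$.

For the upper bound, put $n=\lfloor T^{1/(d-1)}\rfloor$. Given $s\in\Sigma$, choose $w_i\in\{1/n,\dots,1\}$ with $w_i-1/n\le s_i\le w_i$ for each $i<d$. Set $w_d=1-\sum_{i<d}(w_i-1/n)$. Then $s\le w$ and $|w|=1+(d-1)/n$. At most $n^{d-1}\le T$ vectors arise in this way.

**Part 4.** A vector with sum at most $\beta$ has at most $r\beta$ entries of size at least $1/r$. It therefore dominates at most a fraction $(r\beta/d)^r$ of the shapes that equal $1/r$ on $r$ coordinates. Hence $T(r\beta/d)^r\ge1$.

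For the upper bound, put $q=\min\{d,\max(r,\lfloor T^{1/r}\rfloor)\}$, so that $\binom qr\le T$. Divide the coordinates into $q$ groups of size at most $\lceil d/q\rceil$. The indicator vectors of unions of $r$ groups form a cover. Thus $\beta\le r\lceil d/q\rceil\le2r(1+dT^{-1/r})$.

**Part 5, lower bound.** Let $p=\lceil\ln T\rceil\le r-1$. Choose distinct coordinates $i_1,\dots,i_{p+1}$ uniformly at random, and draw $s$ uniformly from the face of $\Sigma$ that they span.

Given these coordinates, the vector $(s_{i_1},\dots,s_{i_p})$ has density at most $p!$. For fixed $w$, Maclaurin's inequality therefore gives
$$\Pr(s\le w)\le p!\;\mathbb E\prod_{l\le p}w_{i_l}\le p!\,(|w|/d)^p.$$
Hence $\beta\ge d\,(T\,p!)^{-1/p}$. By Stirling's formula, this is $(1-o(1))\,d/\ln T$.

**Part 5, upper bound.** Fix $\eta\in(0,\frac14)$, and put
$$q=\lceil\ln T/\eta\rceil,\qquad \lambda=\frac1{(1-2\eta)\ln T}.$$

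We first cover the full simplex in $\mathbb R^q$. Round its points up to multiples of $\eta/q$. This gives at most $(q/\eta+2)^q$ vectors $v$, each with $|v|\le1+\eta$.

Let $W\in\mathbb R^q$ have independent exponential entries with mean $\lambda$. For each $v$,
$$\Pr(W\ge v)=e^{-|v|/\lambda}\ge T^{-(1-\eta)}.$$
Conditionally on $W\ge v$, the vector $W-v$ has the same law as $W$. By the law of large numbers, for large $T$,
$$\Pr\big(W\ge v,\ |W|\le(1+\eta)(1+q\lambda)\big)\ge\tfrac12T^{-(1-\eta)}.$$

Take $T$ independent copies of $W$, and keep those with sum at most $(1+\eta)(1+q\lambda)$. A given $v$ is left uncovered with probability at most $\exp(-T^\eta/2)$. Since $q=O(\ln T)$, a union bound shows that some outcome covers every $v$. As $q\lambda\ge1/\eta$, the retained vectors have sum at most $(1+\eta)^2q\lambda$.

Now divide the $d$ coordinates into $q$ groups of size at most $\lceil d/q\rceil$. Extend each retained vector by making it constant on each group. For any $s\in\Sigma$, the group sums of $s$ form a point of the simplex in $\mathbb R^q$, and each $s_i$ is at most the sum over its group. The extended vectors therefore form a cover, and
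$$\beta\le(d+q)(1+\eta)^2\lambda=\frac{(1+\eta)^2+o(1)}{1-2\eta}\cdot\frac d{\ln T},$$
where we used $q=o(d)$. Letting $\eta\to0$ completes the proof. ∎
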